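# Optimal Competitive Ratios for General Cost Functions of Flow-Time on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clairvoyant preemptive online scheduling on an arbitrary number of unrelated machines of speed $1+\epsilon$, where each job pays a positive non-decreasing function of its flow-time. Nguyen (ESA 2013) stated a scalable algorithm for one convex function, common to all jobs and subject to five conditions. We treat a much larger class of costs and show that the ratio stated there must be corrected. Write $h_f(c)=\sup_{z>0}f(cz)/f(z)$.

1. We give a scalable immediate-dispatch algorithm for costs that depend on both the job and the machine, and need not be convex or continuous. It suffices that $f_{ij}(cz)\le Mc^kf_{ij}(z)$ for all $c\ge1$, with $M,k\geq 1$. For $\epsilon\le1$ the ratio is $M\cdot O(k)^k/\epsilon^{2k-1}$.
2. For the objective $\sum w_{ij}f(F_j)$ with $f(0^+)=0$, a scalable algorithm exists if and only if $h_f(2)<\infty$. In that case, as $\epsilon\to0$, the optimal ratio is $\Theta(\epsilon\,h_f(\epsilon^{-2}))$ for convex $f$ and $\Theta(h_f(\epsilon^{-1}))$ for concave $f$. For every other such $f$ we determine the optimal exponent of $1/\epsilon$.
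3. For the weighted $\ell_k$-norm of flow-time, with $k\ge1$ and $\epsilon\le1/40$, the optimal ratio is $\Theta(k/\epsilon^{2-1/k})$. So the previously stated $O(k/\epsilon^{1+1/k})$ is unattainable for $k>2$. Moreover, for $k>1$ and machine-dependent weights, a scalable deterministic immediate-dispatch algorithm must know $\epsilon$.

## 1 Introduction

Jobs are released over time to a set of unrelated machines. When job $j$ is released, the scheduler learns its processing time $p_{ij}$ and its cost function $f_{ij}$ on each machine $i$. If $j$ is processed on $i$ and finishes $F_j$ time units after its release, then $F_j$ is its *flow-time* and it pays $f_{ij}(F_j)$. The goal is to minimize the total payment. The choice $f_{ij}(z)=w_{ij}z^k$ gives the $k$-th power of the weighted $\ell_k$-norm of flow-time.

No online algorithm has a bounded competitive ratio here, even for total flow-time [8]. We therefore use *resource augmentation* [12]. An algorithm is *$s$-speed $c$-competitive* if, with machines of speed $s$, it always pays at most $c$ times the unit-speed offline optimum. An algorithm, possibly parametrized by $\epsilon$, is *scalable* if it has a finite ratio at speed $1+\epsilon$ for every $\epsilon>0$.

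Nguyen [14] approached this problem by Lagrangian duality. His Theorem 5 concerns $f_{ij}=w_{ij}f$, where $f$ is convex and differentiable, $f(0)=f'(0)=0$, and five properties $(\mathcal P1)$–$(\mathcal P5)$ hold. It states that a greedy algorithm which does not know $\epsilon$ is $\frac1{1-3\epsilon}$-speed $\frac{2K(\epsilon)}{\epsilon}$-competitive, with $K(\epsilon)$ built from the five properties. This raises two questions: which cost functions admit scalable algorithms, and what is the right ratio for them?

### 1.1 Approach and Contributions

As in [2,14], we fit Lagrange multipliers to the capacity constraints of the machines. Our algorithm has two further ingredients.

First, a job chooses a *target flow-time* together with its machine. Given the target, its cost is bounded by a fixed fee plus a multiple of one convex function shared by all jobs. This is how we handle heterogeneous and non-convex costs.

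Second, the multipliers are computed from simulated machines of speed $1+\epsilon/2$. While a real machine stays busy, its simulated copy falls behind. The simulated backlog thus records both how much work is waiting and how long it has waited.

We obtain the following results.

1. In Section 3 we give the algorithm (Theorem 1). For a common cost function it needs only $f(0)=0$, $(\mathcal P2)$ and $(\mathcal P5)$ from [14]. It also allows costs such as $z^3$, $\sqrt z$, $\min\{z,d\}^2$ and $\lceil z\rceil$ to occur together in one instance.
2. In Section 4 we prove lower bounds for every $f$ with $f(0^+)=0$ (Theorem 2). They hold even for randomized algorithms that delay assignments and migrate jobs.
3. In Section 5 we combine the two bounds (Theorem 3). For every such $f$ we decide whether a scalable algorithm exists and find the optimal exponent of $1/\epsilon$. For convex and for concave $f$ we find the optimal ratio up to a factor independent of $\epsilon$. It follows that Theorem 5 and Corollary 1 of [14] are false as stated.
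4. In Section 6 we show that the knowledge of $\epsilon$, which our algorithm uses, cannot be avoided by deterministic immediate-dispatch algorithms for the costs $w_{ij}z^k$, $k>1$ (Theorem 4).

### 1.2 Related Work

For weighted flow-time on unrelated machines, Chadha et al. [5] obtained the ratio $O(1/\epsilon^2)$, and Anand, Garg and Kumar [2] improved it to $O(1/\epsilon)$ by dual fitting. For weighted $\ell_k$-norms, Im and Moseley [10] obtained $O(k/\epsilon^{2+2/k})$, which was also improved in [2]. The improved bound is reported as $O(k/\epsilon^{2+1/k})$ in [7,14]. We recall it being quoted with the exponent $2-1/k$ as well, so we claim no priority for our upper bound in the special case $f_{ij}(z)=w_{ij}z^k$. The best earlier lower bound known to us is $\Omega(k/\epsilon^{1-O(1/k)})$, due to Anand et al. [1].

On one machine, Im, Moseley and Pruhs [11] showed that speed $2+\epsilon$ suffices for any common non-decreasing cost function. Angelopoulos, Lucarelli and Nguyen [3] gave a $(1+\epsilon)$-speed $O(1/\epsilon^2)$-competitive algorithm for job-dependent differentiable concave costs, also on one machine. On unrelated machines, Etesami [7] treated the fractional objective with job-dependent convex costs, with speed-augmented guarantees that depend on their curvature. We know of no earlier scalable algorithm on unrelated machines for general job-dependent costs of polynomial growth.

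Several of our tools come from earlier work. Greedy assignment by marginal increase is used in [2,5,10], and the convexity estimate in Lemma 3 is familiar from $\ell_p$ load balancing [4]. Streams of small jobs that hold a backlog in place appear in [1,8]. The random walk in Section 4 is close in spirit to filling strategies for the variable-processor cup game [13]. Edmonds [6] proved an analogue of Theorem 4 for non-clairvoyant scheduling with speed-up curves.

## 2 Preliminaries

An instance has finitely many machines and jobs. Job $j$ has release time $r_j\geq0$ and processing times $p_{ij}\in(0,\infty]$, at least one of them finite. A *cost function* is a non-decreasing map $(0,\infty)\to(0,\infty)$. Weights are positive. Preemption is allowed. Unless stated otherwise, each job is processed on a single machine. An *immediate-dispatch* algorithm chooses that machine at time $r_j$. Simultaneous arrivals are handled one at a time. Randomized algorithms face an oblivious adversary.

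For a cost function $f$ and $c>0$, let
$$h_f(c)=\sup_{z>0}\frac{f(cz)}{f(z)},\qquad \kappa_f=\inf_{c>1}\frac{\ln h_f(c)}{\ln c}.$$
The function $h_f$ is non-decreasing and satisfies $h_f(cc')\le h_f(c)h_f(c')$. We call $f$ *doubling* if $h_f(2)<\infty$. Otherwise $h_f(c)=\infty$ for all $c>1$. For $f(z)=z^k$ we have $h_f(c)=c^k$ and $\kappa_f=k$.

For real $k\ge1$, a *$k$-gauge* is a convex function $g$ on $[0,\infty)$ such that $g(0)=0$, $g(z)>0$ for $z>0$, and $g(cz)\le c^kg(z)$ for all $c\ge1$. By convexity, $g(z)/z$ is non-decreasing. In particular $g$ is unbounded, and $h_g(c)\ge c$ for $c\ge1$.

Every non-zero function admitted in [14] is a $K_4$-gauge. Indeed, $(\mathcal P2)$ is convexity, and $(\mathcal P5)$ reads $zf'(z)\le K_4f(z)$, which says that $f(z)/z^{K_4}$ is non-increasing.

## 3 Job-Dependent Cost Functions of Flow-Time

**The Problem.** A unit-speed schedule chooses for each job $j$ a machine $i(j)$, a flow-time $F_j$, and a processing rate $x_j(t)\in[0,1]$ that vanishes outside $[r_j,r_j+F_j]$. The offline problem is the non-convex program
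$$\begin{aligned}\min\quad&\sum_j f_{i(j)j}(F_j)\\ \text{subject to}\quad&\int x_j(t)\,dt=p_{i(j)j}&&\forall j,\\ &\sum_{j:\,i(j)=i}x_j(t)\le1&&\forall i,t.\end{aligned}$$
The algorithm has speed $1+\epsilon$, where $0<\epsilon\le1$.

**Property.** We assume that there are a $k$-gauge $g$ and a constant $M\ge1$ such that
$$\frac{f_{ij}(y)}{g(y)}\le M\,\frac{f_{ij}(z)}{g(z)}\qquad\text{for all } i,j \text{ and } y\ge z>0.\tag{$\mathcal G$}$$
For $g(z)=z^k$ this says $f_{ij}(cz)\le Mc^kf_{ij}(z)$ for $c\ge1$. For $f_{ij}=w_{ij}g$ it holds with $M=1$. The algorithm uses $g$ and $\epsilon$, but not $M$. Put
$$\varphi(q)=g(4q/\epsilon).$$

**Scheduling Policy.** On arrival, each job receives a machine and an integer *class*, and neither changes later. Each machine processes its pending job of highest class. Within a class, jobs are processed in order of arrival.

**Assignment Policy.** For each machine $i$ and each $u\in\mathbb Z$, we maintain a *virtual backlog* $Q_{iu}(t)$, initially zero. It jumps by $p_{ij}$ when a job $j$ of class at least $u$ is assigned to $i$. While positive, it decreases at rate $1+\epsilon/2$. Let $Q^j_{iu}$ be its value just before $j$ is assigned.

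An *option* for job $j$ is a pair $(i,D)$ with $p_{ij}<\infty$ and target $D\in\{p_{ij},2p_{ij},4p_{ij},\dots\}$. An option has the following attributes.

- Its *fee* is $a=f_{ij}(D)$.
- Its *class* is the least integer $\ell$ with $2^\ell p_{ij}\ge a/g(D)$.
- Its *virtual weight* is $v=2^\ell p_{ij}$.
- Its *toll* is
$$b=v\,\varphi(p_{ij})+\sum_{u\le\ell}2^u\int_0^{p_{ij}}\varphi(Q^j_{iu}+y)\,dy .$$

The backlogs $Q^j_{iu}$ coincide for all sufficiently small $u$, so the sum has a geometric tail. Note that
$$\frac a{g(D)}\le v<\frac{2a}{g(D)},\qquad\sum_{u\le\ell}2^up_{ij}=2v.\tag1$$

For each machine $i$ with $p_{ij}<\infty$, scan the targets in increasing order, up to and including the first one with $b\le a$. The scan ends: with $P=p_{ij}+\max_uQ^j_{iu}$, (1) gives $b\le6a\,\varphi(P)/g(D)$, and $g$ is unbounded. Among all scanned options, job $j$ takes one that minimizes $a+b$. It receives the machine and the class of that option.

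**Dual Variables.** Let $a_j,b_j,v_j,p_j$ be the fee, toll, virtual weight and processing time of the option taken by $j$. From now on, $F_j$ denotes the flow-time of $j$ under the algorithm. Define
$$\lambda_j=a_j+b_j,\qquad\gamma_i(t)=\sum_{u\in\mathbb Z}2^u\varphi(Q_{iu}(t)).$$
The multiplier of the capacity constraint for $(i,t)$ is $(1+\epsilon/4)\gamma_i(t)$.

Every option of $j$, scanned or not, satisfies
$$\lambda_j\le2a+b.\tag2$$
This is clear for a scanned option. For an unscanned one, let $a',b'$ belong to the last scanned option on the same machine. Then $\lambda_j\le a'+b'\le2a'\le2a$.

Finally, put
$$A=\sum_ja_j,\qquad S=\sum_jv_j\varphi(p_j),\qquad\Gamma=\sum_i\int_0^\infty\gamma_i(t)\,dt .$$
All three quantities are finite.

**Lemma 1.** $\sum_j\lambda_j=A+S+(1+\epsilon/2)\Gamma$.

*Proof.* Let $\Psi(q)=\int_0^q\varphi(y)\,dy$. The quantity $\Psi(Q_{iu}(t))$ starts and ends at zero. It jumps by $\int_0^{p_j}\varphi(Q^j_{iu}+y)\,dy$ when a job $j$ of class at least $u$ is assigned to $i$. Between jumps it decreases at rate $(1+\epsilon/2)\varphi(Q_{iu}(t))$, also when $Q_{iu}(t)=0$, since $\varphi(0)=0$. Equate the total increase with the total decrease, multiply by $2^u$, and sum over $i$ and $u$. This gives $\sum_jb_j-S=(1+\epsilon/2)\Gamma$. □

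**Lemma 2.** *The cost of the algorithm is at most $M(A+S+\epsilon\Gamma/4)$.*

*Proof.* Suppose that $j$ takes option $(i,D)$. If $F_j\le D$, then $f_{ij}(F_j)\le a_j$. Otherwise, $(\mathcal G)$ and (1) give $f_{ij}(F_j)\le Mv_jg(F_j)$. So it suffices to prove
$$\sum_jv_jg(F_j)\le S+\epsilon\Gamma/4.\tag3$$

Fix a machine $i$ and a class $u$, and write $Q=Q_{iu}$. Let $B(t)$ be the real remaining work of class at least $u$ on $i$. Consider a maximal interval $I=[t_0,t_0+L)$ on which $B>0$. Just before the arrivals at $t_0$ we have $B=0\le Q$. On $I$, both functions have the same jumps, $B$ decreases at rate $1+\epsilon$, and $Q$ decreases at rate at most $1+\epsilon/2$. Hence $Q(t)\ge B(t)+\frac\epsilon2(t-t_0)$ on $I$. The average $\bar Q$ of $Q$ over $I$ therefore satisfies
$$L\bar Q\ge\int_IB(t)\,dt+\frac{\epsilon L^2}4.\tag4$$
In particular $4\bar Q/\epsilon\ge L$.

Consider the jobs of class exactly $u$ assigned to $i$ during $I$. They finish by time $t_0+L$, so $F_j\le L$. Call such a job *large* if $p_j>\epsilon L/4$, and *small* otherwise. A large job has $g(F_j)\le\varphi(p_j)$. So the large jobs of all machines, classes and intervals contribute at most $S$ to the left side of (3).

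At any time, at most one pending job of class $u$ on $i$ is partially processed. Thus the original sizes of the small jobs pending at time $t\in I$ sum to at most $B(t)+\epsilon L/4$. Integrating over $I$ and using (4), we get $\sum_{j\text{ small}}p_jF_j\le L\bar Q$. Since $g(z)/z$ is non-decreasing and $F_j\le L\le4\bar Q/\epsilon$,
$$\sum_{j\text{ small}}p_jg(F_j)\le\frac{g(4\bar Q/\epsilon)}{4\bar Q/\epsilon}\,L\bar Q=\frac\epsilon4L\,\varphi(\bar Q)\le\frac\epsilon4\int_I\varphi(Q(t))\,dt,$$
where the last step is Jensen's inequality. These jobs have $v_j=2^up_j$. Multiplying by $2^u$ and summing over $I$, $u$ and $i$ bounds the contribution of the small jobs by $\epsilon\Gamma/4$. □

Define
$$\hat g(z)=\frac\epsilon{5k}\,g\!\left(\frac{50kz}{\epsilon^2}\right).$$

**Lemma 3.** *Suppose that a unit-speed schedule processes job $j$ on machine $i$, with rate $x_j(t)$ and flow-time $F$. Then for every option $(i,D)$ of $j$,*
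$$\lambda_j\le f_{ij}(D)\left(2+\frac{6\hat g(F)}{g(D)}\right)+\Big(1+\frac\epsilon4\Big)\int x_j(t)\gamma_i(t)\,dt .$$

*Proof.* Let $\theta=\epsilon/(5k)$. By Bernoulli's inequality and $\epsilon\le1$,
$$(1-\theta)^{1-k}\le(1-\theta)^{-k}\le(1-\epsilon/5)^{-1}\le1+\epsilon/4.$$
Since $\varphi$ is a $k$-gauge, for every $q\ge0$ we get
$$\varphi\Big(q+\frac{5F}2\Big)\le(1-\theta)\,\varphi\Big(\frac q{1-\theta}\Big)+\theta\,\varphi\Big(\frac{5F}{2\theta}\Big)\le\Big(1+\frac\epsilon4\Big)\varphi(q)+\hat g(F).\tag5$$

Virtual backlogs decrease at rate at most $3/2$, and $p_{ij}\le F$. Hence $Q^j_{iu}+p_{ij}\le Q_{iu}(t)+5F/2$ for all $t\in(r_j,r_j+F]$. Using $\int x_j(t)\,dt=p_{ij}$ and (5),
$$\int_0^{p_{ij}}\varphi(Q^j_{iu}+y)\,dy\le\int x_j(t)\,\varphi(Q^j_{iu}+p_{ij})\,dt\le\Big(1+\frac\epsilon4\Big)\int x_j(t)\,\varphi(Q_{iu}(t))\,dt+p_{ij}\,\hat g(F).$$
Taking $q=0$ in (5) also gives $\varphi(p_{ij})\le\hat g(F)$. By (1), the toll of the option satisfies
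$$b\le3v\,\hat g(F)+\Big(1+\frac\epsilon4\Big)\int x_j(t)\gamma_i(t)\,dt.$$
The lemma follows from (2) and $v<2f_{ij}(D)/g(D)$. □

**Theorem 1.** *Let $0<\epsilon\le1$ and assume $(\mathcal G)$.*

*(a) The algorithm is $(1+\epsilon)$-speed, $\frac{2M\epsilon}k\,h_g\!\big(\frac{100k}{\epsilon^2}\big)$-competitive. For $g(z)=z^k$ the ratio is at most $2M(100k)^k/\epsilon^{2k-1}$.*

*(b) If $g(z)=z$, then the cost of the algorithm is at most $8M\sum_jf_{i(j)j}(20F^*_j/\epsilon)$ for every unit-speed schedule with assignment $i(\cdot)$ and flow-times $F_j^*$.*

*Proof.* Fix a unit-speed schedule and an option $(i(j),D_j)$ for every job. Sum Lemma 3 over all jobs. By the capacity constraints, the integral terms add up to at most $(1+\epsilon/4)\Gamma$. Lemmas 1 and 2 then bound the cost of the algorithm by
$$M\Big(\sum_j\lambda_j-\Big(1+\frac\epsilon4\Big)\Gamma\Big)\le M\sum_jf_{i(j)j}(D_j)\left(2+\frac{6\hat g(F^*_j)}{g(D_j)}\right).\tag6$$

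(a) Since $F_j^*\ge p_{i(j)j}$, we can choose $D_j\in(F^*_j/2,F^*_j]$. Let $H=\frac\epsilon{5k}h_g(100k/\epsilon^2)$. Then $\hat g(F^*_j)/g(D_j)\le H$, and $H\ge20/\epsilon>1$. By (6), the ratio is at most $M(2+6H)\le10MH$, as claimed.

(b) Here $\hat g(z)=10z/\epsilon$. Choose $D_j\in[10F^*_j/\epsilon,\,20F^*_j/\epsilon)$ in (6). □

## 4 Lower Bounds

**The Problem.** In this section the objective is $\sum_jw_jf(F_j)$, where $f$ is any cost function with $f(0^+)=0$. Each job has one size and one weight, and is eligible on one or two machines. The algorithm has speed $1+\epsilon$. It may randomize, delay assignments and migrate jobs. The offline schedules that we construct do not migrate.

The idea is to make the backlog of each machine follow a random walk. After about $1/\epsilon^2$ steps, many machines hold about $1/\epsilon$ jobs. These jobs can then be delayed for a time of order $1/\epsilon^2$.

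**Instance.** Fix positive integers $T$ and $\Lambda$. Let $N$ be binomial with parameters $T$ and $1/2$, and suppose that
$$\mu:=\mathbb E\big[(N-T/2-2\epsilon(T+\Lambda))^+\big]>0 .$$
Put $\delta=\mu/(12T)$, $J=\lceil2T2^T/\delta^2\rceil$ and $m=J2^T$. Choose $W$ large, and then $\eta$ small with $1/\eta$ an integer, so that
$$\delta JWf(\delta)\ge\tfrac12m\mu f(2\Lambda),\qquad Wf(\eta)(2T+2\Lambda)\le Tf(2).\tag7$$
The second choice is possible because $f(0^+)=0$.

A *stream* for a set of machines, on an interval $[t_1,t_2)$ with integer endpoints, releases one job at each of the times $t_1,t_1+\eta,\dots,t_2-\eta$. These jobs have size $\eta$ and weight $W\eta$, and are eligible only on that set.

There are $m$ machines $(\beta,x)$, with $\beta\in\{1,\dots,J\}$ and $x\in\{0,1\}^T$. Draw independent uniform vectors $\xi_1,\dots,\xi_J\in\{0,1\}^T$. Let $e_t$ be the $t$-th unit vector, and let $\oplus$ denote addition modulo 2. *Round* $t=1,\dots,T$ consists of the following releases.

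- At time $2t-2$, each machine gets a *light* job of size 1 and weight 1, eligible only there.
- On $[2t-2,2t-1)$, each pair $\{(\beta,x),(\beta,x\oplus e_t)\}$ gets one *shared* stream.
- On $[2t-1,2t)$, each machine $(\beta,x)$ with $x_t\ne\xi_{\beta,t}$ gets a *private* stream. We say that this machine is *hit*. Exactly one machine of each pair is hit.

After the last round, every machine gets a private stream on $[2T,2T+2\Lambda)$.

**Lemma 4.** *The unit-speed optimum is always at most $2mTf(2)$. Every online algorithm pays at least $\frac12m\mu f(2\Lambda)$ with probability at least $1/2$.*

*Proof.* The offline schedule treats each pair as follows in each round. The hit machine processes its light job and then its private stream. The other machine processes the shared stream and then its light job. The final streams are processed as they arrive. Light jobs have flow-time at most 2, and stream jobs have flow-time $\eta$. The total size of the stream jobs is at most $m(2T+2\Lambda)$, so (7) gives the first claim.

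Now consider an online algorithm. For $y\in\{0,1\}^T$, let
$$G_y=\{(\beta,y\oplus\xi_\beta):1\le\beta\le J\}.$$
These groups partition the machines. The machines of $G_y$ are hit in exactly the $|y|$ rounds with $y_t=1$. Their partners in round $t$ form $G_{y\oplus e_t}$.

Let $V_t(\beta,x)\in[0,1]$ be the work that machine $(\beta,x)$ does during $[2t-2,2t-1)$ on its shared stream of round $t$. Let $V_t(G)$ be the sum of these values over a group $G$. The function $V_t$ is determined by the random choices of the algorithm and by the bits $\xi_{\beta,t'}$ with $t'<t$.

Fix $t$ and $y$. Condition on the random choices of the algorithm and on all bits $\xi_{\beta,t'}$ with $t'\ne t$. The difference
$$V_t(\beta,y\oplus\xi_\beta)-V_t(\beta,y\oplus e_t\oplus\xi_\beta)$$
now depends only on $\xi_{\beta,t}$, and changes sign when that bit is flipped. So these $J$ differences are independent, have mean zero and lie in $[-1,1]$. By Chebyshev's inequality, their sum exceeds $\delta J$ in absolute value with probability at most $1/(\delta^2J)$. By a union bound, with probability at least $1/2$,
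$$|V_t(G_y)-V_t(G_{y\oplus e_t})|\le\delta J\qquad\text{for all }t\text{ and }y.\tag8$$
We show that (8) implies the claimed cost.

Let $U$ be the total size of the stream jobs with flow-time greater than $\delta$. If $U>\delta J$, these jobs cost at least $\delta JWf(\delta)$, and we are done by (7). So assume $U\le\delta J$.

In a stream on $[t_1,t_2)$, the jobs released after $t_2-\delta$ have total size at most $\delta$. Every other job of the stream either finishes by $t_2$ or is counted in $U$. Hence any $J$ distinct streams on $[t_1,t_2)$ together receive at least $J(t_2-t_1-2\delta)$ work during that interval.

Apply this to the $J$ shared streams of round $t$ that involve $G_y$. Together with (8), it gives $V_t(G_y)\ge J(1/2-2\delta)$. Apply it also to the private streams of $G_y$, in the $|y|$ rounds where the group is hit and in the final interval. Since $T+|y|+1\le3T$ and $6T\delta=\mu/2$, the group $G_y$ does at least
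$$J\big(T/2+|y|+2\Lambda-\mu/2\big)$$
work on streams by time $2T+2\Lambda$.

The capacity of $G_y$ up to that time is $J(1+\epsilon)(2T+2\Lambda)$, and the group has received $JT$ light jobs. Its unfinished light work is therefore at least
$$J\big(|y|-T/2-2\epsilon(T+\Lambda)-\mu/2\big)^+ .$$
The sum of this over $y$ is at least $J2^T(\mu-\mu/2)=m\mu/2$. So at least $m\mu/2$ light jobs are unfinished at time $2T+2\Lambda$, and each has flow-time at least $2\Lambda$. □

**Theorem 2.** *Let $f$ be a cost function with $f(0^+)=0$, and let $0<\epsilon\le1/40$. For every integer $q\ge1$, every randomized $(1+\epsilon)$-speed algorithm has competitive ratio at least*
$$\max\left\{\frac1{64}\,h_f\Big(\frac1{32\epsilon}\Big),\ \frac{\epsilon}{8\cdot4^{q}}\,h_f\Big(\frac q{4800\,\epsilon^2}\Big)\right\}.$$

*Proof.* Fix $z>0$. Apply Lemma 4 to the function $y\mapsto f(yz/2)$, and multiply all times and sizes by $z/2$. By averaging over the $\xi_\beta$, there is a fixed instance on which, with probability at least $1/2$,
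$$\frac{\text{cost of the algorithm}}{\text{optimum}}\ge\frac\mu{4T}\cdot\frac{f(\Lambda z)}{f(z)}.\tag9$$
Taking expectations and then the supremum over $z$, the competitive ratio is at least $\frac\mu{8T}h_f(\Lambda)$.

For the first bound, take $T=1$ and $\Lambda=\lfloor1/(16\epsilon)\rfloor\ge1/(32\epsilon)$. Then $2\epsilon(1+\Lambda)\le4\epsilon\Lambda\le1/4$, so $\mu\ge1/8$.

For the second bound, let $n$ be the largest odd integer not exceeding $(40\epsilon)^{-2}$. Then $n\ge1/(4800\epsilon^2)$. A sum of $n$ fair bits exceeds $n/2$ with probability $1/2$, and takes each value with probability at most $1/\sqrt n$. Since $n$ is odd, the interval $(n/2,\,n/2+5\epsilon n)$ contains at most $10\epsilon n$ integers. So the sum is at least $n/2+5\epsilon n$ with probability at least $1/2-10\epsilon\sqrt n\ge1/4$.

Take $T=\Lambda=qn$. Splitting the $T$ bits into $q$ independent blocks gives $\Pr[N\ge T/2+5\epsilon T]\ge4^{-q}$. Since $2\epsilon(T+\Lambda)=4\epsilon T$, we obtain
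$$\mu/T\ge\epsilon\,4^{-q},\qquad\Lambda\ge q/(4800\epsilon^2).\tag{10}$$
The second bound follows. □

## 5 Optimal Ratios for a Common Cost Function

**The Problem.** We return to the objective $\sum_jw_{i(j)j}f(F_j)$ of [14]. Let $\rho_f(\epsilon)$ be the infimum of the ratios that deterministic immediate-dispatch algorithms of speed $1+\epsilon$ can guarantee for all numbers of machines. Since our lower bounds come from Theorem 2, the results of this section also hold if randomization and delayed assignment are allowed.

**Theorem 3.** *Let $f$ be a cost function with $f(0^+)=0$, and let $0<\epsilon\le1/40$.*

1. *If $f$ is not doubling, then $\rho_f(\epsilon)=\infty$.*
2. *If $f$ is doubling, then $\rho_f(\epsilon)$ is finite, and $\rho_f(\epsilon)=(1/\epsilon)^{\max\{\kappa_f,\,2\kappa_f-1\}+o(1)}$ as $\epsilon\to0$.*
3. *If $f$ is doubling and convex, then $\rho_f(\epsilon)=\Theta(\epsilon\,h_f(\epsilon^{-2}))$, with constants depending only on $h_f(2)$.*
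4. *If $f$ is concave, then $\rho_f(\epsilon)=\Theta(h_f(\epsilon^{-1}))$, with absolute constants.*

*Proof.* Write $h=h_f$ and $\kappa=\kappa_f$, and set $f(0)=0$.

(1) Since $1/(32\epsilon)>1$, the first bound of Theorem 2 is infinite.

(2) We have $h(c)\ge c^\kappa$ for $c>1$. So Theorem 2 with $q=1$ gives the lower bounds $\Omega(\epsilon^{-\kappa})$ and $\Omega(\epsilon^{1-2\kappa})$.

For the upper bound, fix $\kappa'>\kappa$ and choose $c_0>1$ with $h(c_0)\le c_0^{\kappa'}$. By monotonicity and submultiplicativity, $h(c)\le Mc^{\kappa'}$ for all $c\ge1$, where $M=c_0^{\kappa'}$. If $\kappa\ge1$, Theorem 1(a) with $g(z)=z^{\kappa'}$ gives the ratio $O(\epsilon^{1-2\kappa'})$. If $\kappa<1$, take $\kappa'<1$. Then $(\mathcal G)$ holds with $g(z)=z$, and Theorem 1(b) gives the ratio $8Mh(20/\epsilon)=O(\epsilon^{-\kappa'})$. In both cases $\kappa'$ can be arbitrarily close to $\kappa$.

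(3) Let $k=h(2)-1$, which is at least 1 by convexity. The right derivative of $f$ satisfies $zf'(z)\le f(2z)-f(z)\le kf(z)$. Integrating $f'/f$ shows that $f$ is a $k$-gauge. Theorem 1(a) with $g=f$ and Theorem 2 with $q=1$ now give
$$\frac{\epsilon\,h(\epsilon^{-2})}{32\cdot4800^k}\le\rho_f(\epsilon)\le2(100k)^k\,\epsilon\,h(\epsilon^{-2}).$$

(4) Here $f(z)/z$ is non-increasing. So $(\mathcal G)$ holds with $g(z)=z$ and $M=1$, and $h(c)\le c$ for $c\ge1$. Theorems 2 and 1(b) give $h(1/\epsilon)/2048\le\rho_f(\epsilon)\le160\,h(1/\epsilon)$. □

**Corollary 1.** *For real $k\ge1$ and $0<\epsilon\le1/40$, the optimal $(1+\epsilon)$-speed competitive ratio for the weighted $\ell_k$-norm $(\sum_jw_{i(j)j}F_j^k)^{1/k}$ is $\Theta(k/\epsilon^{2-1/k})$. The constants are absolute, and the statement holds for both deterministic and randomized algorithms.*

*Proof.* Taking the $k$-th root in Theorem 1(a) gives the upper bound $200k/\epsilon^{2-1/k}$. For the lower bound, use (9) and (10) with $f(z)=z^k$ and $q=\lceil k\rceil$. Since $q+1\le3k$, the expected ratio of the norms is at least
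$$\frac12\Big(\frac\epsilon{4^{q+1}}\Big)^{1/k}\frac k{4800\,\epsilon^2}\ge\frac1{128\cdot4800}\cdot\frac k{\epsilon^{2-1/k}}.\qquad\square$$

**Remark.** The function $f(z)=z^2$ satisfies the properties of [14] with $K_1=K_3=1/\epsilon$, $K_2=1$ and $K_4=2$. Thus $K(\epsilon)=\max\{K_1,3K_2K_3K_4\}=6/\epsilon$. Theorem 5 of [14] would then give the ratio $12/\epsilon^2$ at speed $\frac1{1-3\epsilon}$, which is at most $1+6\epsilon$ for small $\epsilon$. By Theorem 2, every algorithm has ratio $\Omega(1/\epsilon^3)$ at that speed. Likewise, the bound $O(k/\epsilon^{1+1/k})$ in Corollary 1 of [14] fails for every fixed $k>2$. Both statements appear there without proof. The other results of [14] are not affected by this argument.

## 6 Algorithms That Do Not Know the Speed

**The Problem.** We model an algorithm that does not know $\epsilon$ as a single algorithm $\mathcal A$ on unit-speed machines, compared with slower adversaries. Let $\mathrm{OPT}_s$ be the optimal cost at speed $s$. Such an algorithm is scalable if $\mathcal A(I)/\mathrm{OPT}_{1-\epsilon}(I)$ is bounded over all instances $I$, for each $\epsilon\in(0,1)$. This property was claimed in [14], in answer to a question from [9]. It cannot hold in the model of [14], where weights may depend on the machine.

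**Theorem 4.** *Let $k>1$, and let $\mathcal A$ be a deterministic immediate-dispatch algorithm for the costs $f_{ij}(z)=w_{ij}z^k$. Suppose that $\mathcal A(I)\le c\cdot\mathrm{OPT}_{1/2}(I)$ for some constant $c$ and all $I$. Then there is $\epsilon\in(0,1/4]$ such that $\sup_I\mathcal A(I)/\mathrm{OPT}_{1-\epsilon}(I)=\infty$.*

*Proof.* Choose $L\ge1$ with $L^{k-1}>66\cdot2^kc$, and let $\epsilon=1/(4L)$. Define $t_0=0$, $P_d=1+4t_d$ and $t_{d+1}=t_d+LP_d$.

*The instances.* Every job has a *generation* $d\ge0$ and its own *home* machine. At home, its size is $P_d$ and its weight is $\nu_d/P_d^k$. We call $\nu_d$ its *value*. A job is *active* if $\mathcal A$ assigns it to its home. Generation 0 consists of one job, the root. It is released at time 0, has value $\nu_0=1$, and is eligible only at home.

In *phase* $d$, each active job of generation $d$ gets $n_d$ children, which belong to generation $d+1$. They are released at times $t_d+\ell\tau_d$ for $0\le\ell<n_d$, where $\tau_d=LP_d/n_d$. Their value is $\nu_{d+1}=16L\nu_d/n_d$. Apart from its own home, a child is eligible only on the home of its parent. There its size is $(1-\epsilon)\tau_d$ and its weight is $W_d=(4L/P_d)^k\nu_d$.

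Since $k>1$ and $W_d$ does not depend on $n_d$, we can choose $n_d$ so large that
$$n_0n_1\cdots n_d\,W_d\,\tau_d^k\le2^{-d}.\tag{11}$$
Fix an integer $H\geq0$, and provide in advance enough machines for phases $0,\dots,H$. For $d\le H$, let $I_d$ be the instance on these machines that stops after phase $d$. The assignments of $\mathcal A$ on $I_d$ agree with its assignments on $I_H$.

*The cost of $\mathcal A$.* Let $S_d$ be the total value of the active jobs of generation $d$, so $S_0=1$. We show by induction that $S_{d+1}\ge2S_d$ for $d\le H$.

By the induction hypothesis, $S_d\ge1$ and $S_0+\dots+S_d\le2S_d$. Running every job at home gives
$$\mathrm{OPT}_{1/2}(I_d)\le2^k\big(1+16L(S_0+\dots+S_d)\big)\le33\cdot2^kLS_d.$$

Call an active job $j$ of generation $d$ *blocked* if fewer than $\epsilon n_d$ of its children are active. On $I_d$, the work that the home of a blocked job must do after time $t_d$ exceeds
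$$(P_d-t_d)+(1-\epsilon)^2LP_d\ge\tfrac34P_d+\big(L-\tfrac12\big)P_d=\big(L+\tfrac14\big)P_d .$$
So either $j$ has flow-time at least $LP_d$, or one of its children on that machine has flow-time at least $P_d/4$. In both cases the cost on that machine is at least $L^k\nu_d$.

If at least half of the active jobs of generation $d$ were blocked, then
$$\mathcal A(I_d)\ge L^kS_d/2>c\cdot\mathrm{OPT}_{1/2}(I_d),$$
a contradiction. Hence at least half are not blocked, and $S_{d+1}\ge\frac12\cdot\epsilon\cdot16L\,S_d=2S_d$.

Every active job costs at least its value. Therefore $\mathcal A(I_H)\ge S_{H+1}\ge2^{H+1}$.

*The optimum at speed $1-\epsilon$.* Run every job other than the root on the home of its parent, as soon as it is released. A job released in phase $d$ then has flow-time $\tau_d$. Run the root from time $t_1=L$ on. By (11), $\mathrm{OPT}_{1-\epsilon}(I_H)\le(L+2)^k+2$. This bound does not depend on $H$, which proves the theorem. □

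## 7 Conclusion and Further Directions

A uniform polynomial bound on growth suffices for scalable scheduling on unrelated machines, even when every job brings its own cost functions. For a common positive cost function that tends to zero at zero, such a bound is also necessary, and the function $h_f$ determines the optimal exponent of $1/\epsilon$.

Three questions remain open.

1. For doubling functions that are neither convex nor concave, Theorem 3 leaves a factor $\epsilon^{-o(1)}$. Can it be removed?
2. Our second lower bound uses a number of machines exponential in $1/\epsilon^2$. How does the optimal ratio depend on the number of machines?
3. Theorem 4 relies on determinism, immediate dispatch and machine-dependent weights. Can the knowledge of $\epsilon$ be avoided when one of these is dropped?
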